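# Reasoning about Shared Aspects in DLs: Two-Stage Multipreference Entailment Is Ackermann-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giordano and Gliozzi approximate their multipreference semantics by a closure computable in exponential time. We ask what a complete closure would cost. When the aspect preferences are minimized first and the global preference second, we prove that entailment is Ackermann-complete. Hardness holds for role-free knowledge bases in which several defaults share a right-hand side. Under this minimization, no sound and complete closure has primitive recursive running time. For the one-step comparison of models displayed in their formal definition, which is not equivalent, we prove a weaker bound: coNExpTime-hardness.

## 1 Introduction

Rational closure [6] is a standard tool for handling exceptions in description logics (DLs). It ranks individuals on a single scale, so an exception to one default blocks the inheritance of others. Giordano and Gliozzi [1] address this by giving each *aspect*, that is, each right-hand side of a default, its own preference relation. They approximate the resulting *S-enriched* semantics by the MP-closure, which is computable in exponential time, and indicate that the approximation is incomplete.

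We study how far this can be improved. The difficulty comes from defaults that share an aspect:

*Typical birds fly. Typical birds sing.*

*Penguins are birds. Typical penguins do not fly.*

*Rocket penguins are penguins. Typical rocket penguins fly.*

In [1], minimal aspect preferences are described as having two levels, separating the individuals that violate a default for the aspect from the others. Apply this to a singing rocket penguin $x$ that does not fly, an ordinary bird $y$ that neither flies nor sings, and a singing ordinary penguin $z$ that flies. The Pareto condition of the semantics gives $x<y$, while its specificity condition gives $y<z$ and $z<x$. Some aspect rank must therefore be raised. We show that repairs of this kind can force further repairs, for an Ackermannian number of rounds.

One point of definition matters. The text of [1], and the later account in [3], describe minimization in two stages, with the aspects first. Gliozzi formalizes it this way for the predecessor of the semantics [2, Definition 10]. The clause displayed in [1] differs, because it also lets a model be defeated by a competitor whose aspects have not been minimized. We treat both versions.

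- Under two-stage minimization, entailment of inclusions is Ackermann-complete, with hardness for role-free knowledge bases with shared aspects (Theorem 1). Thus not even a tower of exponentials of $\mathcal{ALC}$ entailment checks gives a sound and complete closure. This needs no complexity assumption.
- Under the displayed clause, a consistent knowledge base may have no minimal canonical model, and entailment is coNExpTime-hard (Theorem 2).

Section 2 recalls the semantics and Section 3 proves the upper bound. Section 4 translates knowledge bases into a problem about vectors, which Section 5 uses to simulate counter machines. Section 6 treats the displayed clause. Sections 7 and 8 discuss related work and conclude.

## 2 The Multipreference Semantics

A knowledge base $K$ consists of strict $\mathcal{ALC}$ inclusions, an ABox, and *defaults* $\mathbf T(C)\sqsubseteq A$, with *antecedent* $C$ and *aspect* $A$. We assume an infinite supply of concept names. We represent preferences by ranks in $\mathbb N$ and compare vectors componentwise.

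Consider a global rank $k$ and a vector $r=(r_A)_A$ of aspect ranks. Let $k(C)$ be the least rank of an instance of $C$. A default $\mathbf T(C)\sqsubseteq A$ *counts against $y$ relative to $x$* if $y\in C^I$ and $r_A(x)<r_A(y)$.

**Definition 1 (S-enriched models [1]).** A *model* of $K$ is an interpretation $(\Delta,I)$ satisfying the strict inclusions and the ABox, together with ranks satisfying the following conditions, labelled as in [1].

- (a) If $r(x)\le r(y)$ and $r(x)\ne r(y)$, then $k(x)<k(y)$.
- (2) For each default $\mathbf T(C)\sqsubseteq A$, the $k$-minimal instances of $C$ belong to $A$.
- (3) For each such default, the $r_A$-minimal instances of $C$ belong to $A$.
- (4) Suppose some default counts against $y$ relative to $x$, and its antecedent has greater rank than that of every default counting against $x$ relative to $y$. Then $k(x)<k(y)$.

A model is *canonical* if every concept consistent with $K$ has an instance.

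We may allow gaps in the ranks, since closing them preserves the conditions and only lowers values. Models are compared on the same $(\Delta,I)$, and *smaller* means pointwise less or equal, and different.

**Definition 2 (Two-stage minimization).** A model is *aspect-minimal* if no model has smaller aspect ranks. It is *minimal* if, in addition, no aspect-minimal model has smaller global ranks. We write $K\models^{\min}\varphi$ if the inclusion $\varphi$ holds in all minimal canonical models, where $\mathbf T$ selects the $k$-minimal instances.

Our proofs also apply if the second stage compares only models with equal aspect ranks.

## 3 The Size of Minimal Models

Let $F_0(n)=n+1$, $F_{i+1}(n)=F_i^{n+1}(n)$ and $F_\omega(n)=F_{n+1}(n)$. The class Ack consists of the problems decidable in time $F_\omega(p(n))$ for a primitive recursive $p$. Hardness refers to primitive recursive reductions [8].

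A sequence of vectors is *bad* if no term is less than or equal to a later one. We use the following length bound ([7]; see [8, Section 3.2]). For some primitive recursive $p$, every bad sequence in $\mathbb N^d$ whose $j$-th term has entries at most $c(j+1)$ has length at most $F_\omega(p(c+d))$.

Fix $K$ and $\varphi$, of total size $n$. The *profile* of an element records which antecedents, aspects and concepts of $\varphi$ it belongs to. Its *label* is its profile together with its ranks. If $x,y$ have the same profile, $r(x)\le r(y)$ and $k(x)\le k(y)$, then giving $y$ the label of $x$ preserves Definition 1. We call this *cloning*.

**Lemma 1.** *There is a bound $\Gamma=F_\omega(p(n))$, with $p$ primitive recursive, on the aspect ranks of aspect-minimal models and on the global ranks of minimal models.*

*Proof.* Let $K$ have $m$ defaults and take an aspect-minimal model. We show by induction on $j=k(y)$ that $r_A(y)\le(m+1)(j+1)$.

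Put $a=(m+1)j$. Choose a set $Y$ of at most $m+1$ elements of rank $j$, containing $y$ and an instance of each antecedent of rank $j$. Add one to the global rank of all other elements of rank at least $j$. On $Y$, compress the aspect ranks above $a$ into $a+1,\dots,a+m+1$, preserving their order.

The order of the antecedents is unchanged, and (2) persists. By (2), a member of $Y$ violating a default lies above an instance of its antecedent, whose aspect ranks are at most $a$. So (3) persists. Aspect comparisons change only between $Y$ and elements now ranked above $Y$, and only in favour of $Y$. So (a) and (4) persist. By aspect-minimality, the compression changed nothing, which proves the claim.

Now clone each element to a lowest one with the same profile and aspect ranks, and close the gaps. This preserves aspect-minimality and leaves a minimal model unchanged. Pick one element from each global level. Their pairs (profile, aspect ranks) form a bad sequence, since otherwise cloning would lower aspect ranks. Encode the profiles by incomparable Boolean vectors and apply the length bound. ∎

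**Proposition 1.** *Deciding $K\models^{\min}\varphi$ is in Ack.*

*Proof.* The consistent profiles are computable in exponential time [5]. If $K$ is consistent, a disjoint union of models gives a canonical interpretation. Every canonical interpretation realizes exactly the consistent profiles, each infinitely often. Definition 1 and the truth of $\varphi$ depend only on the set of labels that occur.

Testing minimality involves a candidate, a competitor, and a model refuting the competitor's aspect-minimality. By Lemma 1 and cloning, their labels can be taken from a set $\Lambda$ of size elementary in $\Gamma$. Only the set of occurring triples of labels matters, so the multiplicities in the candidate can be truncated at $|\Lambda|^2$. Exhaustive search takes time elementary in $\Gamma$. ∎

## 4 Weighted Systems

**Definition 3.** A *weighted system* $\Sigma$ of height $h$ has finite sets of *types* and *aspects*. Each type $t$ has a *base* $v_t$, a Boolean vector indexed by the aspects, and weights $w_t(A)\in\{0,\dots,h\}$. A distinguished aspect $Q$ lies in every base and has weight $h$ for every type. There is also a distinguished type $o$.

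An *element* $x$ of type $t$ carries a vector of natural numbers $x\ge v_t$ and the weights $w_x=w_t$. It *exceeds* $y$ on $A$ if $x(A)>y(A)$. Put
$$E(x,y)=\max\{w_x(A):x(A)>y(A)\},\qquad \max\emptyset=-1 .$$
There is an *edge* $x\to y$ if $E(x,y)<E(y,x)$. Lowering an element creates no incoming edge and destroys no outgoing edge.

A *diagram* is a family of elements admitting a ranking in $\mathbb N$ that increases along edges. It is *minimal* if no smaller vectors for the same types form a diagram. Repeating elements affects neither property. A diagram is *accepting* if it is minimal, contains every type, and has an element of type $o$ without incoming edges.

The knowledge base $K_\Sigma$ has concept names for the types and aspects, and names $W_0,\dots,W_h$. Its strict inclusions say that the types and the $W_i$ partition the domain, and that $A$ fails exactly on the types with $v_t(A)=1$. Its defaults are
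$$\mathbf T\Big(W_i\sqcup\bigsqcup_{w_t(A)=i}t\Big)\sqsubseteq A\quad(\text{all }A,\ i\le h),\qquad \mathbf T(W_i\sqcup W_{i+1})\sqsubseteq W_i\quad(i<h).$$
Let $\varphi_\Sigma$ be $\mathbf T(\bigsqcup_t t)\sqsubseteq\neg o$.

**Lemma 2.** *$K_\Sigma\not\models^{\min}\varphi_\Sigma$ if and only if $\Sigma$ has an accepting diagram.*

*Proof.* Call the instances of the $W_i$ *witnesses* and the other elements *ordinary*. Ranking $W_0,\dots,W_h$ in this order, below all the types, satisfies the defaults. So all these names have instances in a canonical model.

In such a model, (2) gives $k(W_0)<\dots<k(W_h)<k(x)$ for every ordinary $x$. Hence an antecedent for weight $i$ has rank $k(W_i)$. On ordinary elements, (4) therefore says exactly that $k$ increases along edges. By (3), their vectors dominate their bases, so they form a diagram.

Conversely, a diagram on the ordinary elements extends to *normal* aspect ranks: instances of $W_{i+1}$ get $1$ on the aspect $W_i$, and all other unspecified values are $0$. By (3), no extension is smaller. Give $W_i$ global rank $i$ and place the diagram above the witnesses. Conditions (2) and (3) are immediate. On ordinary pairs, (a) follows from (4). The only default counting against an instance of $W_i$ has an antecedent of rank $i-1$. Relative to that instance, every higher element has a default of rank at least $i$ counting against it. So we have a model.

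Thus a canonical model is aspect-minimal exactly when it is normal and its diagram is minimal. If it falsifies $\varphi_\Sigma$, some $o$-element has least ordinary rank, and the diagram is accepting.

For the converse, spread an accepting diagram over a canonical interpretation. This gives an aspect-minimal model with $k(o)=h+1$. Among all such models on this interpretation, minimize first $\sum_t k(t)$ and then $\sum_x(k(x)-k(t_x))$, where $t$ ranges over the classes of the partition and $t_x$ is the class of $x$.

The second sum can be made finite. Indeed, Lemma 1 leaves finitely many distinct elements. Keep a lowest copy of each, and turn all the others into copies of a lowest member of their class. An aspect-minimal model with smaller global ranks would still have $k(o)=h+1$, contradicting our choice. So the chosen model is minimal, and it falsifies $\varphi_\Sigma$. ∎

In a minimal diagram, every value above the base is held in place by an earlier element. Write $e_A$ for the unit vector on $A$.

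**Lemma 3 (Supports).** *Let $y$ belong to a minimal diagram and exceed its base on $A$. Put $y'=y-e_A$. There is an $x$ with a path to $y$ such that*

- *(i) $x(A)=y(A)-1$ and $E(y',x)<E(x,y)\le w_y(A)$, or*
- *(ii) $x(A)=y(A)$ and $E(x,y)\le E(y,x)<w_x(A)$.*

*Moreover, if $x$ has the type of $y$, then $y'\not\le x$.*

*Proof.* Replace $y$ by $y'$. If this creates no cycle, we obtain a ranking by adding $k(y)+1$ to the rank of everything reachable from $y'$, contrary to minimality. So there is a simple cycle $y'\to x\to\dots\to u\to y'$.

Then $u\to y$, so there is a path from $x$ to $y$ and no edge $y\to x$. Lowering $A$ has therefore changed the comparison with $x$, and $x(A)$ is $y(A)-1$ or $y(A)$. The inequalities $E(x,y)\le E(y,x)$ and $E(y',x)<E(x,y')$ give (i) in the first case and (ii) in the second. Finally, if $x$ had the type of $y$ and $y'\le x$, then $u\to x$ would close a cycle in the original diagram. ∎

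## 5 Simulating a Counter Machine

Let $\mathcal C$ be a deterministic counter machine started in state $q_0$ with zero counters. Its halting state $q_h\ne q_0$ has no instructions, and its run from $q_0$ empties the counters before halting. We add a *budget* $\beta$. An increment moves a token from $\beta$ to a counter, and a decrement moves one back. Given $d\ge1$, we construct a system $\Sigma(\mathcal C,d)$ of height $12$ and of size polynomial in $|\mathcal C|$ and $d$.

### 5.1 The Construction

The intended diagram is a sequence of *slots*. *Tables* containing all vectors of sum $n$ force a *selector* in the next slot to choose a vector of sum $n+1$. Every element of that slot must carry the chosen vector. If the choices form a bad sequence, no element can be lowered into an earlier slot. A table cannot carry this vector in its own coordinates, so we use two groups of coordinates.

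**Aspects.** Groups $0$ and $1$ are copies of one set of coordinates: $9d$ index coordinates, a slack coordinate, the counters and $\beta$. We write $c^g$ for a vector $c$ placed in group $g$. The *registers* are the counters and $\beta$ of group $1$, and one further aspect $\alpha$. There are two *clocks* $L_0,L_1$, and aspects $Q,J,Y,Z,P_o,P_\tau$. Aspects $P_t$ and flags $\Phi_t$ are introduced below.

**Nodes.** We form an undirected graph containing the states of $\mathcal C$.

- An instruction from $q$ to $q'$ moving a token from $i$ to $j$ gives a fresh path $q,m_1,\dots,m_5,q'$. The *active registers* of $m_1,m_2,m_4,m_5$ are $i,\alpha,\alpha,j$, respectively. No other node has an active register.
- A zero test on $i$ from $q$ to $q'$ gives a fresh node between them, which *tests* $i$.
- A node $\iota$ is adjacent to $q_0$ and tests all counters. A node $f$ is adjacent to $q_h$.

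All nodes except $f$ and the nodes $m_2,m_3,m_4$ also test $\alpha$. The node $\iota$ and the nodes $m_2$ are *anchored*. States have parity $0$, and parity alternates along edges.

**Inner types.** Each node is a type, and the nodes other than $f$ have *kind* $M$. Each of the kinds $S^0,S^1,V,G,U$ has two types, one per parity. Each of the kinds $X^0,X^1$ has four types, indexed by a *phase* modulo $4$, which determines the parity. The $S^g$ are the selectors and the $X^g$ are the tables. There are also three *seed* types, of kinds $X^0,X^1,U$ and of phase and parity $0$.

A type of parity $i$ other than $f$ has *main clock* $L_i$ and *side clock* $L_{1-i}$. Each inner type $t$ has an aspect $P_t$, and each node $t\ne\iota$ has a flag $\Phi_t$.

The base of an inner type $t$ contains $Q,P_o,P_\tau$, all $P_s$ for inner $s\ne t$, and all flags but its own. Except for $f$ and the seeds, it contains the main clock. In addition, the table seeds have $L_1$, the nodes $m_3$ have $\alpha$, and $\iota,q_h,f$ have $J$.

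An inner type $t$ gives weight $12$ to $Q$ and $P_t$. It gives weight $9$ to $P_o$ and $P_\tau$, or $10$ if $t=f$. Main clocks have weight $8$, or $7$ for kind $U$. Further weights are given below, and all unspecified weights are $0$.

| Kind or type | Weights |
|---|---|
| $S^g$ | 5 on group $g$; 2 on the side clock |
| $V$ | 4 on the side clock |
| $X^g$ | 2 on group $g$ |
| $M$ | 2 on the flags of adjacent nodes; 1 on the active register; 12 on tested registers; 2 on the other registers, except that $w_\iota(\beta)=3$ |
| $f$ | 2 on $\beta$ and $\Phi_{q_h}$; 12 on $J$ |

For distinct inner types, write $b(s,t)=w_s(P_t)$. We set $b(f,t)=0$ for all $t$. Otherwise $b=9$, except on the following *linked* pairs.

| $(s,t)$ | Restriction | $b(s,t)$ | $b(t,s)$ |
|---|---|---|---|
| $(S^0,S^1)$, $(S^1,V)$, $(V,G)$, $(G,X^g)$, $(G,M)$, $(X^g,U)$, $(M,U)$ | equal parity | 0 | 6 |
| $(S^0,G)$, $(S^0,M)$, $(S^{1-g},X^g)$, $(V,X^g)$, $(V,M)$, $(S^1,\text{anchored }M)$ | equal parity | 0 | 0 |
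| $(S^0,U)$ | none | 0 | 0 |
| $(S^0,V)$ | equal parity | 2 | 0 |
| $(X^g,S^g)$ | opposite parity | 3 | 0 |
| $(X^g,X^g)$ | phases $i$, $i+1$ | 2 | 0 |
| adjacent nodes, and $(\iota,f)$ | none | 0 | 0 |

Observe that weight $1$ occurs only on active registers.

**Outer types.** There are three, each giving weight $12$ to $Q$.

| Type | Base | Other positive weights |
|---|---|---|
| $z$ | $Q,J,P_o,\Phi_f,Z$ | 11 on $Z$ |
| $\tau$ | the base of $z$, and $Y$ | 9 on $Z$; 10 on $\Phi_f$ |
| $o$ | $Q,J,P_\tau$, and $P_t$ for all inner $t$ | 11 on $P_\tau$; 10 on $P_f$; 9 on the other inner $P_t$ |

### 5.2 From Diagrams to Runs

**Proposition 2.** *If $\Sigma(\mathcal C,d)$ has an accepting diagram, then $\mathcal C$ halts.*

*Proof.* Call an inner element *clean* if it equals its base on $Z$ and on all its aspects of weight $12$.

*Step 1: finding clean elements.* Let $\tau_0$ be the base element of type $\tau$. It has an edge to every $o$-element, so it is not in the diagram. Lower some $\tau$-element to $\tau_0$. As in Lemma 3, this creates a simple cycle $\tau_0\to x_0\to\dots\to u\to\tau_0$.

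The element $u$ does not have type $o$ or $\tau$. It is not inner either, since then $E(\tau_0,u)\le w_u(P_\tau)\le E(u,\tau_0)$. So it has type $z$. Now $E(\tau_0,u)\le0$ forces $u\le\tau_0$ and $u\ne\tau_0$, so $u$ is the base element $z_0$.

Let $D$ be the set of elements with a nonempty path to $z_0$. An inner $x\in D$ has no edge from $z_0$, so
$$9\le E(x,z_0)\le E(z_0,x)\le11 .$$
Hence $x$ is clean. No element of type $z$ or $\tau$ is in $D$, since each is a copy of $z_0$ or has an edge from it. An $o$-element has no edge to $z_0$, because of $P_\tau$, and none to a clean element of type $t$, because of $P_t$. So all of $D$ is inner and clean.

In particular, $9\le E(\tau_0,x_0)<E(x_0,\tau_0)$. This forces $x_0$ to have type $f$ and $x_0(\Phi_f)\ge1$.

*Step 2: following supports.* An element of a node type $t\ne\iota$ is *live* if its own flag or its active register is positive. Let $y\in D$ be live. Apply Lemma 3 with $A$ the active register if this is positive, and with $A=\Phi_t$ otherwise. We obtain $x\in D$, of some type $s$.

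If $s\ne t$, then $x(P_s)=0$ gives $E(y',x)\ge b(t,s)$. If $s=t$, the last clause of the lemma applies. In both cases $E(y,x)\ge E(y',x)\ge0$.

In case (i), we get $E(y',x)=0$ and $E(x,y)=w_y(A)=1$. So $A$ is active for $y$, and $x$ exceeds $y$ on its own active register $A'\ne A$. The two nodes are linked, hence adjacent, and $x$ is live. All other registers have weight at least $2$ for both. On the registers we therefore have
$$x=y-e_A+a\,e_{A'}\qquad\text{for some }a\ge1.\tag{$*$}$$

In case (ii), $w_x(A)$ is positive. It is at most $5$, because $x$ is clean and $x(A)\ge1$. So $s=t$ or $b(t,s)<9$. If $A=\Phi_t$, then $s$ is adjacent to $t$. If $A$ is a register, the only types other than nodes that weight it are those of kinds $S^1$ and $X^1$, and only when $A\ne\alpha$. But then $t$ is not anchored and is not linked to them. So $s$ is $t$ or an adjacent node, and $w_x(A)\le2$.

The element $y$ does not exceed $x$ on an active register of $t$, by the choice of $A$. Hence $E(y,x)=0$ and $E(x,y)\le0$, and the two agree on every aspect of positive weight for both. Unless $s=\iota$, the element $x$ is live. For $s=t$ this follows from $x(A)\ge1$, and otherwise from $x(\Phi_s)\ge y(\Phi_s)\ge1$.

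In both cases, $x$ and $y$ agree on $P_o$ and $P_\tau$.

*Step 3: conservation.* Start from a live $f$-element $y_0\in D$ of least rank, and iterate Step 2. Ranks decrease, so we obtain $y_0,y_1,\dots,y_\ell$, with $y_\ell$ of type $\iota$ and no further element of type $f$. The element $y_1$ has type $q_h$, and $y_1(\beta)=y_0(\beta)$.

The aspects of weight above $2$ for $f$ are $Q,J,P_f,P_o,P_\tau$. By cleanness and Step 2, $y_0$ exceeds $y_\ell$ on none of them. There is no edge $y_0\to y_\ell$, so $E(y_\ell,y_0)\le2$. As $w_\iota(\beta)=3$, this gives $y_\ell(\beta)\le y_0(\beta)$. Writing $\sigma$ for the sum of the registers,
$$y_1(\beta)\le\sigma(y_1)\le\dots\le\sigma(y_\ell)=y_\ell(\beta)\le y_1(\beta).$$
Thus $a=1$ in every use of $(*)$.

*Step 4: reading off the run.* The value of $\alpha$ changes only between $m_1$ and $m_2$ or between $m_4$ and $m_5$. It changes by one and is zero at $m_1$ and $m_5$. So it is always $0$ or $1$, and it is $1$ at $m_3$.

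Assign configurations of $\mathcal C$ to $y_1,\dots,y_\ell$, ignoring the budget. At a state, use that state and the counters. At a zero test use its source, and at $\iota$ use $q_0$. At $m_1,m_2,m_3$, use the source state and add $\alpha$ to $i$. At $m_4,m_5$, use the target state and add $\alpha$ to $j$.

Consecutive configurations are equal or related by one step of $\mathcal C$, in either direction. Since $\mathcal C$ is deterministic, eventual halting is preserved in both directions. The configuration of $y_1$ is halting and that of $y_\ell$ is initial. ∎

### 5.3 From Runs to Diagrams

Write $|c|$ for the sum of the entries of $c$.

**Lemma 4.** *There is a bad sequence $b_1,b_2,\dots$ in $\mathbb N^{9d}$, of length at least $F_{d-1}(1)$, with $|b_n|\le\lceil n/2\rceil$.*

*Proof.* Start with $a_1=e_d\in\mathbb N^d$. If $i$ is the first nonzero coordinate of $a_j$, put $a_{j+1}=a_j-e_i+(j+1)e_{i-1}$, where $e_0=0$. This sequence decreases lexicographically, so it is bad, and $|a_j|\le dj$. By induction on $i$, consuming a unit in coordinate $i$ from time $j$ lasts at least until time $F_{i-1}(j)$.

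To slow the growth, begin with $4d$ unit vectors in fresh coordinates. Then let $b_{4dj+i}=(a_j,e_i)$ for $j\ge1$ and $1\le i\le4d$, using another $4d$ coordinates. ∎

**Proposition 3.** *If $\mathcal C$ halts in $B$ steps and $8B+2\le F_{d-1}(1)$, then $\Sigma(\mathcal C,d)$ has an accepting diagram.*

*Proof.* With initial budget $B$, the run gives a walk through the nodes. Tokens move from $i$ to $\alpha$ on entering $m_2$, and from $\alpha$ to $j$ on entering $m_5$. Number the positions so that the walk starts at $\iota$ at time $n_0=2B+1$ and ends at $q_h$ at time $N\le8B+2$. Let $\rho_n$ be the register values at time $n$, taken to be zero for $n<n_0$.

Let $c_n$ consist of $b_n$, the counters and budget of $\rho_n$, and enough slack to make $|c_n|=n$. Then $c_m\not\le c_n$ for $m<n$. Let $\lambda_n$ be the clock vector with $L_0=\lfloor n/2\rfloor$ and $L_1=\lceil n/2\rceil$.

Slot $0$ consists of two *stages*: the table seeds, followed by the seed $U_0$, all at their bases. For $1\le n\le N$, slot $n$ consists of the following six stages, with parities and phases determined by $n$.

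1. $S^0_n=\lambda_n+c_n^0$.
2. $S^1_n=\lambda_n+c_n^1$.
3. $V_n=\lambda_{n+1}+c_n^0$.
4. $G_n=\lambda_n+c_n^0$.
5. All $X^g_n(p)=\lambda_{n+1}+p^g+c_n^{1-g}$ with $|p|=n$. If $n\ge n_0$, also $M_n=\lambda_{n+1}+c_n^0+\rho_n$, whose type is the node visited at time $n$. An anchored $M_n$ carries all of $c_n$ in group $1$.
6. $U_n=\lambda_n+c_n^0$.

All flags equal $1$, and the remaining aspects are at their base values.

*There are no backward edges.* Let $x$ precede $y$ in this list. We check that $E(x,y)\le E(y,x)$. For distinct unlinked types both sides are $9$. Otherwise $E(x,y)\le6$, because $x$ does not exceed $y$ on the main clock of $x$. If $y$ exceeds $x$ on the main clock of $y$, then $E(y,x)\ge7$. Only the following cases remain.

- In one slot, the first row of the link table gives $E(x,y)\le5$ and $E(y,x)\ge6$. The second and third rows give $E(x,y)=0\le E(y,x)$. The pair $(S^0_n,V_n)$ gives $2$ and $4$. Two elements of one table give $2$ and $2$.
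- The pair $(X^g_{n-1}(p),S^g_n)$ gives $3$ and $5$. Consecutive tables give $2$ and $2$.
- The pair $(M_{n-1},M_n)$ gives $1$ and $1$ if a token moves, and $0$ and $0$ otherwise.

We also see that every element has an edge to every element of the next stage.

*Every element is blocked.* Call $y$ *blocked* if every smaller element $y'$ of its type forms a cycle with elements preceding $y$. An acyclic list of blocked elements is a minimal diagram: in any lowering, the first changed element lies on a cycle.

The seeds cannot be lowered. Let $y$ be in slot $n\ge1$, and let $y'$ be smaller. Its main clock is at least $1$, so it equals the main clock of a unique slot $m$ with $1\le m\le n$ and $m\equiv n\pmod2$.

Consider the stage preceding the place of the kind of $y$ in slot $m$. Its elements have edges to $y'$. For kind $S^0$, this is because $y'$ exceeds $U_{m-1}$ on its main clock, with weight $8>7$. For the other kinds, it follows from the first row of the link table. It is therefore enough to find an edge from $y'$ to a still earlier stage.

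Suppose first that $y$ is not a selector. Let $g=1$ for kind $X^0$, and $g=0$ otherwise. If $y'\not\ge c_m^g$, then $y'\to S^g_m$, since $E(y',S^g_m)\le4<5$. By badness this covers all $m<n$. So assume that $m=n$ and that group $g$ is unchanged.

- If the side clock is lowered, then $y'\to S^0_n$ for kinds $V,G,U$, as $0<2$. For kinds $X^0,X^1,M$ we have $y'\to V_n$, as $3<4$.
- If a table vector is lowered, it lies below a vector of the same table in slot $n-1$. Then $y'$ has an edge to that element, as $0<2$.
- If an anchored $M_n$ is lowered in group $1$, then $y'\to S^1_n$.
- Otherwise $y=M_n$ is lowered on a register or on its flag, and we claim $y'\to M_{n-1}$. If no token moved, or if the active register is lowered, then $E(y',M_{n-1})=0<E(M_{n-1},y')$. In the remaining case, a lowered aspect is not the register that lost the token, since that register is either $\alpha$, now zero, or is covered by anchoring. So it has weight at least $2$ for $M_{n-1}$, while $E(y',M_{n-1})\le1$.

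Now let $y=S^g_n$, and let $c'\le c_n$ be the vector of $y'$ in group $g$.

- If the side clock is below its value in $\lambda_m$, then $y'$ has an edge to each element of the table $X^g_{m-1}$, as $5<8$.
- If $|c'|<m$, choose $p\ge c'$ with $|p|=m-1$. Then $y'\to X^g_{m-1}(p)$, as $2<3$.
- Otherwise $m<n$ and $c'\not\le c_m$, since $c'\le c_m$ would give $c_m=c'\le c_n$. Then $X^{1-g}_m(p)\to y'$, as $2<5$. Also $y'$ has an edge to the stage following $S^g_m$, as $5<6$. This closes a cycle.

*Completing the list.* Let $\bar f$ have type $f$, all flags equal to $1$, and the clocks and groups of $M_N$. It has no edge to $M_N$ or $M_{n_0}$, since neither exceeds it on an aspect of positive weight. Append a minimal $f^*\le\bar f$ with this property. Its flag is $1$, since otherwise $f^*\to M_N$. Because of $J$, all other listed elements, including $U_N$, have edges to $f^*$ and to its lowerings. So $f^*$ is blocked and has no backward edge.

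Next append the base elements $o_0$ and $z_0$, and then $\tau_0+e_Q$. There is no edge between $o_0$ and an inner element or $z_0$. All inner elements have edges to $z_0$, and everything has an edge to $\tau_0+e_Q$. This last element is blocked by the cycle $\tau_0\to f^*\to z_0\to\tau_0$.

Finally, for each missing type in turn, append a minimal element that keeps the list acyclic. One exists, because a large value of $Q$ excludes outgoing edges, and it is blocked by its choice. Such an element $x$ is inner and not of type $f$, so $E(o_0,x)\le9\le E(x,o_0)$. Hence $o_0$ still has no incoming edge. ∎

### 5.4 The Complexity of Entailment

**Theorem 1.** *Under two-stage minimization, deciding $K\models^{\min}\varphi$ for inclusions $\varphi$ is Ack-complete. Hardness holds for role-free knowledge bases with empty ABox and at most $13$ defaults per aspect.*

*Proof.* Membership is Proposition 1. Take a language decidable in time $F_\omega(p(n))$ and an input of length $n$. The standard simulation of Turing machines gives a counter machine $\mathcal C$ that runs forever if the input is rejected, and otherwise halts in a number $B$ of steps elementary in $F_\omega(p(n))$.

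Since $F_{i+1}(1)\ge F_i(i)$, some $d$ primitive recursive in $n$ ensures $8B+2\le F_{d-1}(1)$. Let $\Sigma=\Sigma(\mathcal C,d)$. By Lemma 2 and Propositions 2 and 3, the input is accepted if and only if $K_\Sigma\not\models^{\min}\varphi_\Sigma$. The class Ack is closed under complement. ∎

**Corollary 1.** *Under two-stage minimization, and already for role-free knowledge bases with shared aspects:*

1. *no sound and complete procedure has primitive recursive running time, even with an oracle for $\mathcal{ALC}$ entailment;*
2. *no primitive recursive function of $|K|$ bounds the number of levels of the aspect preferences in minimal canonical models.*

*Proof.* Ack-hard problems are not primitive recursive, whereas $\mathcal{ALC}$ entailment is. For the second claim, apply the reduction to machines that halt after $B\ge F_\omega(n)$ steps, with $B$ at most Ackermannian in $n$. Along the chain of Proposition 2, the distance to halting changes by at most one at a time. A minimal countermodel therefore has more than $B$ distinct pairs of a type and a vector. The numbers of types and aspects are primitive recursive in $n$. ∎

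## 6 The One-Step Comparison

The clause displayed in [1] prefers $\mathcal M'$ to $\mathcal M$ in two cases. Either $\mathcal M'$ has smaller aspect ranks, or it has smaller global ranks and $\mathcal M$ does not have smaller aspect ranks than $\mathcal M'$. Call a model *one-step minimal* if no model is preferred to it.

The proof of Theorem 1 does not carry over. Its long models are defeated by the model that uses the rational closure ranking for all preferences. A different reduction gives the following bound.

**Theorem 2.** *It is NExpTime-hard to decide whether a consistent role-free knowledge base, with shared aspects allowed, has a one-step minimal canonical model. Hence entailment over these models is coNExpTime-hard, and has no sound and complete exponential-time procedure unless ExpTime = NExpTime.*

*Proof.* We reduce from 3-colourability of a graph on $\{0,1\}^n$ given by a circuit, which is NExpTime-complete [14]. We use the following *list types*, each with a list of colour aspects and a set of address aspects.

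- For $g\in\{1,2\}$ and a vertex $p$, the type $(g,p)$ has list $\{C^g_1,C^g_2,C^g_3\}$ and address $\{(g,i,p_i):i\le n\}$.
- There is a *constraint* $(p,q,a,b)$ whenever $p=q$ and $a\ne b$, or $pq$ is an edge and $a=b$. Its list is $\{C^1_a,C^2_b\}$, and its address is the union of those of $(1,p)$ and $(2,q)$.
- A type $t_*$ has two private colours and an empty address.

Call a choice of colours from the lists *proper* if each constraint $(p,q,a,b)$ differs from both $(1,p)$ and $(2,q)$. A proper choice exists exactly when the graph is 3-colourable.

The base of a list type consists of $Q$ and its address. Its positive weights are $3$ on $Q$, $2$ on an aspect $\Pi$, and $1$ on its list. One more type $u$ has base $\{Q,\Pi\}$, with weight $1$ on these and $0$ elsewhere. Form $K_\Sigma$ with $h=3$, although $w_u(Q)<h$. Encoding the types in binary and naming the gates of the circuit gives a knowledge base of polynomial size.

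As in Lemma 2, an antecedent for weight $i$ has rank $k(W_i)$. By (2), every global ranking dominates the ranking $k^*$ that gives $i$ to $W_i$, $2$ to $u$ and $4$ to the list types.

Call aspect ranks *standard* if they are normal and all $u$-elements are at their base. For standard ranks, the conditions involving witnesses agree with $k^*$, and (4) forces $u$ below $W_3$. So standard ranks extend to a model exactly when the list elements form a diagram and none has an edge to $u$. The latter means that each exceeds its base on $Q$, on $\Pi$ or on a colour of its list. They extend with $k^*$ exactly when, in addition, there are no edges between list elements.

A proper choice gives such a model with ranking $k^*$, by adding one unit on each chosen colour. It is aspect-minimal, and no global ranking is smaller. So it is one-step minimal.

For the converse, note that there are always two standard models with ranking $k^*$. Give $(g,p)$ the value $2$ on its three colours, and give each constraint the value $1$ on all six colours $C^g_a$. Give $t_*$ the value $1$ on one or the other of its colours. In particular, $K_\Sigma$ is consistent.

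Let $\mathcal M$ be one-step minimal and canonical. If its ranking is not $k^*$, its aspect ranks must lie below those of both models. Then they are standard with $t_*$ at its base, which is impossible. So its ranking is $k^*$. Making its aspect ranks standard then preserves the model, so they are already standard.

Now keep, above the base of each list element, just one unit on $Q$, on $\Pi$ or on a colour of its list. This still extends to a model: order the list elements by the weight of that unit, and then by the size of their address. By aspect-minimality, $\mathcal M$ already has this form. Since it has no edges between list elements, all the units have equal weight, and each constraint has a different unit from $(1,p)$ and $(2,q)$. So the units are colours and give a proper choice.

For the claim on entailment, use the query $\top\sqsubseteq\bot$. ∎

## 7 Related Work

The S-enriched semantics is due to Giordano and Gliozzi [1], building on [2]. In later work they characterize the MP-closure by a different, bi-preference semantics [4], and relate it to the multipreference semantics through a fixed-point operator [3]. Our bounds concern the S-enriched semantics itself, and do not affect those characterizations of the MP-closure. We know of no published non-elementary lower bound for it.

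The propositional conditional formalisms classified by Eiter and Lukasiewicz [9] lie within the polynomial hierarchy. The much higher bounds for circumscription in DLs [10] use roles. In Theorem 1, the strict inclusions admit only linearly many valuations of the names in $K$. The difficulty comes entirely from elements that satisfy the same concepts and receive incomparable aspect ranks.

Three ingredients of the proof are borrowed. Long controlled bad sequences, as in Lemma 4, are classical; see [7]. Detecting simulation errors through a conserved budget follows the hardness proofs of Urquhart [11] and Schnoebelen [12]. The observation that a deterministic machine may safely be run in both directions goes back to Post [13].

## 8 Conclusions

Under two-stage minimization, entailment in the multipreference semantics is Ackermann-complete, so no construction with a cost comparable to that of the MP-closure can capture it. Under the one-step comparison, an exponential-time construction is excluded unless ExpTime = NExpTime. We have not determined the exact complexity of that version.

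Both reductions use one preference relation for defaults of different specificity. A complete closure of moderate cost would have to restrict this sharing or change the semantics.

## References

1. L. Giordano and V. Gliozzi. Reasoning about multiple aspects in DLs: Semantics and closure construction. arXiv:1801.07161, 2018.
2. V. Gliozzi. A strengthening of rational closure in DLs: reasoning about multiple aspects. arXiv:1604.00301, 2016.
3. L. Giordano and V. Gliozzi. A reconstruction of multipreference closure. *Artificial Intelligence* 290, 2021. arXiv:1905.03855.
4. L. Giordano and V. Gliozzi. Reasoning about exceptions in ontologies: from the lexicographic closure to the skeptical closure. arXiv:1807.02879, 2018.
5. L. Giordano, V. Gliozzi, N. Olivetti and G. L. Pozzato. Semantic characterization of rational closure: From propositional logic to description logics. *Artificial Intelligence* 226:1–33, 2015.
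6. D. Lehmann and M. Magidor. What does a conditional knowledge base entail? *Artificial Intelligence* 55:1–60, 1992.
7. D. Figueira, S. Figueira, S. Schmitz and Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's Lemma. In *LICS 2011*, 269–278.
8. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8(1), 2016. arXiv:1312.5686.
9. T. Eiter and T. Lukasiewicz. Default reasoning from conditional knowledge bases: Complexity and tractable cases. *Artificial Intelligence* 124:169–241, 2000.
10. P. A. Bonatti, C. Lutz and F. Wolter. The complexity of circumscription in DLs. *Journal of Artificial Intelligence Research* 35:717–773, 2009.
11. A. Urquhart. The complexity of decision procedures in relevance logic II. *Journal of Symbolic Logic* 64:1774–1802, 1999.
12. Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. In *MFCS 2010*, 616–628.
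13. E. L. Post. Recursive unsolvability of a problem of Thue. *Journal of Symbolic Logic* 12:1–11, 1947.
14. C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control* 71:181–185, 1986.
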